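# Sharp Approximation Rates of Weighted Point Set Embedding for Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted point set embedding (WPSE) represents each input by weighted points and compares two inputs through a kernel. Uesaka et al. (2025) proved that this similarity can approximate the pointwise mutual information (PMI), the optimal similarity of the CLIP loss. However, their theorem does not bound the number of points, and it ties the dimension of the points to the latent dimension of the data. In this work, we remove the condition on the dimension and determine the approximation error up to constant factors. Suppose that the PMI is $s$-Hölder in an $r$-dimensional latent variable, and that the encoders output $m\le M$ points in $\mathbb R^d$ with weights bounded by $W$. For the Gaussian and inverse multiquadric kernels, the worst-case uniform error has order
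$$\big[M\big(\ln m+d\ln\ln(MdW)\big)\big]^{-s/r}$$
over a wide, explicit range of $(m,M,d,W)$. The worst-case excess contrastive loss has the order of its square. Weighted point sets therefore beat inner-product similarities with the same number of output coordinates, and the worst-case gain is logarithmic. We also obtain the sharp rate when the PMI may equal $-\infty$, and a rate for downstream classification.

## 1 Introduction

CLIP (Radford et al., 2021) trains an image encoder and a text encoder so that paired inputs receive a high similarity. The population version of its loss, the symmetric InfoNCE, is minimized by the PMI (Oord et al., 2018). CLIP models this function by an inner product, whose rank cannot exceed the feature dimension. To enlarge the model, Uesaka et al. (2025) introduced WPSE. Their Theorem 5.1 states that, for a bounded $c_0$-universal kernel on $\mathbb R^d$, sufficiently large point sets uniformly approximate any PMI that is a Lipschitz function of compactly supported latent variables in $\mathbb R^d$.

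This guarantee does not yet separate WPSE from CLIP, because inner products also become universal as their dimension grows (Stuart & Wolf, 2026; Li et al., 2026). A comparison requires the error at a given output size. For inner products in $\mathbb R^D$, Li et al. (2026) obtained the excess loss $O(D^{-2s/r})$ for an $s$-Hölder PMI with $s\le1$ on $r$-dimensional domains. A set of $M$ weighted points has $M(d+1)$ coordinates, so the natural benchmark for WPSE is $(Md)^{-2s/r}$.

In this paper, we show that WPSE surpasses this benchmark, and we determine by how much. First, we construct encoders with explicit error bounds for every smoothness $s>0$ and every point dimension $d\ge1$. The point set of a text serves as a memory, and the point set of an image reads a few of its entries. Second, we extend the construction to density ratios that vanish, and we derive an excess risk bound for downstream classification. Last, we prove matching lower bounds for the contrastive loss, valid for arbitrary measurable encoders and arbitrary locations of the points.

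## 2 Related Work

### 2.1 Set-valued representations in practice

Late-interaction retrieval compares two sets of token vectors by the Chamfer similarity (Khattab & Zaharia, 2020). Jayaram (2026) and Jayaram et al. (2026) proved that single vectors need a large dimension to reproduce this particular similarity. WPSE instead uses a kernel and signed weights. KME-CLIP (Yoshida et al., 2026) uses positive weights and takes the logarithm of the kernel similarity.

### 2.2 Theoretical understanding of the approximation of PMI

Uesaka et al. (2025) and Oko et al. (2025) related the quality of a similarity to downstream performance. Yoshida et al. (2026) proved that KME-CLIP approaches the optimal loss under a conditional independence model that permits $\mathrm{PMI}=-\infty$. Their argument combines a qualitative choice of bandwidth with an $O(M^{-1/2})$ discretization bound. For inner products, Li et al. (2026) gave spectral bounds and the Hölder rate quoted above, together with sizes of ReLU encoders attaining it.

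Our work differs from these studies in three respects. First, we give rates for a fixed kernel, with constants independent of the point dimension. Second, our rates are unattainable by inner products of the same output size. Last, we prove that they are optimal.

Several tools come from other areas. The multiscale coding of Hölder functions goes back to Kolmogorov & Tikhomirov (1959). Yarotsky (2018) combined a real-valued coarse approximation with a discretely coded correction in deep networks. Gaining a logarithm by table lookup is an idea of Lupanov (1958), and Mhaskar (1996) extracted polynomials from smooth activations by divided differences. Our lower bound uses the sign counting of Warren (1968), as Alon et al. (1985) did for inner products. It also uses a constant-distortion form of the metric compression of Indyk & Wagner (2017), for which we include a direct proof.

## 3 Problem setup

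### 3.1 Symmetric InfoNCE and data distributions

Let $p(x,y)$ be a joint density whose marginals are positive on $\mathcal X$ and $\mathcal Y$. Write $\varrho(x,y)=\frac{p(x,y)}{p(x)p(y)}$ for the density ratio and $g^*=\ln\varrho$ for the PMI. For a bounded measurable similarity $g$, let $Z(x)=\mathbb E_{p(y)}e^{g(x,y)}$ and $Z'(y)=\mathbb E_{p(x)}e^{g(x,y)}$. The symmetric InfoNCE is
$$\mathcal L_{\rm NCE}(g)=\mathbb E_{p(x,y)}\big[-g(x,y)+\tfrac12\ln Z(x)+\tfrac12\ln Z'(y)\big].$$
Its excess over the optimal value $-I(X,Y)$ is
$$\mathcal E(g)=\tfrac12\mathbb E_{p(x)}\mathrm{KL}\Big(p(\cdot\mid x)\,\Big\|\,\frac{e^{g(x,\cdot)}p_Y}{Z(x)}\Big)+\tfrac12\mathbb E_{p(y)}\mathrm{KL}\Big(p(\cdot\mid y)\,\Big\|\,\frac{e^{g(\cdot,y)}p_X}{Z'(y)}\Big).\tag{1}$$
Let $\Delta(g)=\sup|g-g^*|$. When this is finite, each divergence in (1) has the form $\ln\mathbb Ee^{g-g^*}-\mathbb E(g-g^*)$. As in Li et al. (2026), Hoeffding's lemma gives
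$$\mathcal E(g)\le\Delta(g)^2/2.\tag{2}$$

Fix $r\in\mathbb N$ and $s,L>0$, and put $s_0=\lceil s\rceil-1$. We write $\|f\|_{C^s}\le L$ if the partial derivatives of $f$ of orders $0,\dots,s_0$ are bounded by $L$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $L$ in the maximum norm. Call a function on $\mathcal X\times\mathcal Y$ *$(r,s,L)$-regular* if it equals $F(\xi(x),y)$, where $\xi:\mathcal X\to[0,1]^r$ and $F$ are measurable and $\|F(\cdot,y)\|_{C^s}\le L$ for every $y$.

**Assumption 3.1 (Smooth PMI).** The function $g^*$ is $(r,s,L)$-regular.

**Assumption 3.2 (Possibly vanishing ratio).** We have $s\le1$, and $\varrho$ is $(r,s,L)$-regular with $F\ge0$.

The generation process assumed by Uesaka et al. (2025) implies Assumption 3.1 with $s=1$, $r=d$ and some $L$: extend their Lipschitz PMI to a cube and rescale. We require no continuity in $y$ and no relation between $r$ and $d$.

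### 3.2 Similarity of weighted point sets

For a kernel $k$ on $\mathbb R^d$, integers $1\le m\le M$, and $W\ge1$, let $\mathcal G_k(m,M,d,W)$ consist of the functions
$$g(x,y)=\sum_{i=1}^m\sum_{j=1}^Mw_i(x)\,w'_j(y)\,k\big(u_i(x),v_j(y)\big)$$
with measurable points $u_i,v_j\in\mathbb R^d$ and measurable weights $w_i,w'_j\in[-W,W]$. The temperature is absorbed in the weights.

**Definition 3.3.** A kernel is *admissible* if $k(u,v)=\kappa(|u-v|^2)$, where $\kappa(t)=\int e^{-\lambda t}\nu(d\lambda)$ for a probability measure $\nu$ on $(0,\infty)$, and there are $a_0,A_0>0$ such that
$$1-\kappa(t)\le A_0t^{a_0}\quad\text{and}\quad\kappa(t)\le A_0t^{-a_0}\qquad(t>0).$$

The Gaussian kernel is admissible with $\nu$ a point mass. The inverse multiquadric kernel and the Cauchy kernel $\kappa(t)=1/(1+t)$ are admissible with $\nu$ a gamma distribution.

Throughout, $c,C,C_1,\dots$ are positive constants depending only on $r,s,L$ and, for admissible kernels, on $\kappa$. They do not depend on $m,M,d,W$. Our rates are expressed by
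$$\Lambda=\ln(16MdW),\qquad \mathcal N=M(\ln m+d\ln\Lambda),\qquad \mathcal N_-=M\Big(\ln m+d\ln\min\Big\{m,\frac{e\Lambda}{\ln(2d)}\Big\}\Big).$$

## 4 Theoretical guarantee with a given number of points

In this section, we bound the uniform error, then the loss for vanishing ratios, and then the downstream risk.

### 4.1 Uniform approximation of the PMI

**Theorem 4.1.** There is $C$ such that the following holds under Assumption 3.1, for every $d\ge1$ and $C\le m\le M$.

1. If $k$ is strictly positive definite, there are $W<\infty$ and $g\in\mathcal G_k(m,M,d,W)$ with $\Delta(g)\le CM^{-s/r}$.
2. If $k(u,v)=k_0(u-v)$, where $k_0(0)=1$ and $k_0$ vanishes at infinity, and $W\ge C$, there is $g\in\mathcal G_k(m,M,d,W)$ with $\Delta(g)\le C(M\ln m)^{-s/r}$.
3. If $k$ is admissible and $W\ge C\sqrt d$, there is $g\in\mathcal G_k(m,M,d,W)$ with
$$\Delta(g)\le C\,\mathcal N_-^{-s/r}\qquad\text{and}\qquad\mathcal E(g)\le C\,\mathcal N_-^{-2s/r}.$$

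The proof is given in Appendices A.1–A.3.

**Remark.** A $c_0$-universal kernel is strictly positive definite, so part 1 implies Theorem 5.1 of Uesaka et al. (2025). It also shows that points on a line suffice for any latent dimension. In parts 2 and 3, the location of one text point encodes many bits, and the image points form a lookup table that returns one of them.

### 4.2 Density ratios that may vanish

If some pairs never occur together, no bounded similarity approximates the PMI uniformly. Yoshida et al. (2026) raised this as a limitation of the existing theory of WPSE. In terms of the loss, WPSE handles this case without modification.

**Theorem 4.2.** There is $C$ such that the following holds under Assumption 3.2. If $k$ is admissible, $d\ge1$, $C\le m\le M$ and $W\ge CMd$, there is $g\in\mathcal G_k(m,M,d,W)$ with $\mathcal E(g)\le C\,\mathcal N_-^{-s/r}$.

The proof is given in Appendix A.4.

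### 4.3 Excess risk of downstream classification

We follow the setting of Uesaka et al. (2025). Let $P(l\mid x)$ be the conditional distribution of a label $l$ from a finite set. Let $\mathcal L_{\rm sup}$ be the softmax cross-entropy risk and $\mathcal L^*_{\rm sup}$ its infimum over all classifiers. Assign to the labels disjoint sets $\mathcal Y_l\subseteq\mathcal Y$ of positive probability, with union $\tilde{\mathcal Y}$, and define
$$\bar h^g(x)_l=\mathbb E_{p(y\mid\mathcal Y_l)}\,g(x,y)+\ln P(\mathcal Y_l).$$
This classifier is affine in the kernel embedding $\sum_iw_i(x)k(u_i(x),\cdot)$. Put $D_l(x)=\mathrm{KL}\big(p(\cdot\mid\mathcal Y_l)\,\|\,p(\cdot\mid x,\mathcal Y_l)\big)$, and measure the mismatch between labels and text sets by
$$\epsilon_0=\mathbb E_{p(x,l)}\Big[\ln\frac{P(l\mid x)}{P(\mathcal Y_l\mid x)/P(\tilde{\mathcal Y}\mid x)}+D_l(x)\Big].$$

**Corollary 4.3.** The similarity in Theorem 4.1(3) satisfies
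$$\mathcal L_{\rm sup}(\bar h^g)-\mathcal L^*_{\rm sup}\le\big(\sqrt{\epsilon_0}+\Delta(g)/\sqrt2\big)^2\le\big(\sqrt{\epsilon_0}+C\mathcal N_-^{-s/r}\big)^2.$$

The proof is given in Appendix A.5.

**Remark.** Theorem 4.2 and Lemma 4.3 of Uesaka et al. (2025) give $\epsilon_0+2\Delta(g)$. When $\epsilon_0=0$, the corollary replaces this linear dependence on $\Delta(g)$ by a quadratic one.

## 5 Optimality of the rates

### 5.1 Limitation of weighted point sets and of inner products

**Theorem 5.1.** Let $k$ be admissible, $d\ge1$, $1\le m\le M$ and $W\ge1$.

1. Some distribution satisfying Assumption 3.1 has $\mathcal E(g)\ge c\,\mathcal N^{-2s/r}$ and $\Delta(g)\ge c\,\mathcal N^{-s/r}$ for every $g\in\mathcal G_k(m,M,d,W)$.
2. If $s\le1$ and $L$ is at least a constant $L_0(r,s)$, some distribution satisfying Assumption 3.2 has $\mathcal E(g)\ge c\,\mathcal N^{-s/r}$ for every $g\in\mathcal G_k(m,M,d,W)$.
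3. For the Cauchy kernel, parts 1 and 2 also hold with $\mathcal N$ replaced by $Md\ln(2M)$, with distributions that do not depend on $W$.
4. For bounded similarities $f_{\mathcal X}(x)^\top f_{\mathcal Y}(y)$ with features in $\mathbb R^D$, parts 1 and 2 hold with $\mathcal N$ replaced by $D$.

These distributions live on $[0,1]^r\times[0,1]^r$, have uniform marginals, and satisfy the Hölder bound jointly in $(x,y)$.

The proof is given in Appendix B. Part 4 is a standard consequence of sign counting and is included for comparison.

### 5.2 The sharp rate

Combining the two directions gives our main result.

**Theorem 5.2.** Let $k$ be admissible and fix $A\ge1$. Suppose that
$$C\le m\le M,\qquad W\ge C\sqrt d,\qquad\ln^2(2d)\le\Lambda\le m^A.\tag{3}$$
Take the supremum over distributions satisfying Assumption 3.1 and the infimum over $\mathcal G_k(m,M,d,W)$. Then
$$\sup_p\inf_g\Delta(g)\asymp\mathcal N^{-s/r},\qquad\sup_p\inf_g\mathcal E(g)\asymp\mathcal N^{-2s/r}.$$
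Under Assumption 3.2 instead, with $L\ge L_0$ and $W\ge CMd$, we have $\sup_p\inf_g\mathcal E(g)\asymp\mathcal N^{-s/r}$. The implied constants depend only on $r,s,L,\kappa,A$.

*Proof.* By (3), $\min\{m,e\Lambda/\ln(2d)\}\ge\Lambda^{1/(2A)}$, so $\mathcal N_-\ge\mathcal N/(2A)$. Apply Theorems 4.1, 4.2 and 5.1. ∎

**Remark.** By Theorem 5.1(4), an inner product needs dimension of order at least $\mathcal N$ to match WPSE. The table lists some cases under Assumption 3.1 as $M\to\infty$.

| Model | Worst-case excess loss |
|---|---|
| Inner product, $D=M(d+1)$ | $\gtrsim(Md)^{-2s/r}$ |
| WPSE, $m=1$, fixed $d$, $W$ polynomial in $M$ | $\gtrsim(M\ln\ln M)^{-2s/r}$ |
| WPSE, $m=M$, fixed $d$, fixed $W\ge C\sqrt d$ | $\asymp(M\ln M)^{-2s/r}$ |
| WPSE, $m=M$, $d\le M$, $W=e^M$ | $\asymp(Md\ln M)^{-2s/r}$ |
| WPSE, Cauchy kernel, $m=M$, any $d$, $W$ arbitrarily large | $\asymp(Md\ln M)^{-2s/r}$ |

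The construction of Uesaka et al. (2025) uses $m=1$. The second and third rows show that, with weights of polynomial size, the optimal rate requires sets on both sides.

## 6 Conclusion

We replaced the qualitative universality of WPSE by a rate that is sharp jointly in the two set sizes, the point dimension and the weight bound. The rate shows a strict advantage over inner products, and it shows that this advantage is logarithmic in the worst case.

Outside the range (3), our two bounds need not match. If only the condition $\Lambda\ge\ln^2(2d)$ fails, $\mathcal N$ exceeds $\mathcal N_-$ by a factor $O(\ln\ln(16d))$. For the Gaussian and inverse multiquadric kernels, we leave open the exact rate when $\Lambda$ is superpolynomial in $m$. As in the theorem of Uesaka et al. (2025), the encoders are arbitrary maps, the points are not normalized, and the kernel is evaluated exactly. We make no claim about network size or training.

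## A Proofs of statements in Section 4

For an admissible kernel, $t_0>0$ and $z\in[0,1]$, expanding the exponential gives
$$\kappa\big(t_0(1-z)\big)=\sum_{n\ge0}\pi_n(t_0)z^n,\qquad\pi_n(t_0)=\int e^{-\lambda t_0}\frac{(\lambda t_0)^n}{n!}\,\nu(d\lambda)>0,\qquad\sum_n\pi_n(t_0)=1.\tag{4}$$

### A.1 Storing data in one weighted point

Let $\Theta$ be $[0,1]^b$ or $\{0,1\}^b$. A *cell* consists of the following data:

- a measurable map from $\theta\in\Theta$ to one weighted point $(w_\theta,v_\theta)$, with $|w_\theta|\le1$ and $\sup_\theta|v_\theta|<\infty$;
- $b$ fixed weighted point sets, called *readers*, such that the similarity of the $t$-th reader and $(w_\theta,v_\theta)$ equals $\theta_t$ for every $\theta$.

We speak of a *real cell* or a *bit cell* according to $\Theta$, and call $b$ its capacity. The cell has parameters $(b,q,V)$ if each reader has at most $q$ points, with weights in $[-V,V]$.

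**Lemma A.1.**

(a) A kernel as in Theorem 4.1(2) has a real cell with parameters $(1,1,1)$, and a bit cell with parameters $(b,2^b,2)$ for every $b\ge1$.

(b) An admissible kernel with $d\ge3$ also has a real cell with parameters $(d-2,2,C\sqrt d)$. For every $q=2^b\ge2$, it has a bit cell with parameters $\big((d-2)b,\,q,\,(2d)^{C_2q^3}\big)$.

*Proof.* (a) For the real cell, store $(\theta,0)$ and read with $(1,0)$. For the bit cell, take $w_\theta=1$ and choose the $2^b$ points $v_\theta$ so far apart that their Gram matrix is within $1/2$ of the identity in the $\ell^\infty$ operator norm. Its inverse has norm at most 2. Hence each function $\theta\mapsto\theta_t$ is interpolated by weights in $[-2,2]$ placed at these points.

(b) Let $h(z)=\kappa(2-2z)=\sum_n\pi_nz^n$, where $\pi_n=\pi_n(2)$. For $z\in[0,d^{-1/2}]^{d-2}$, $a\in[0,1]$ and $t\le d-2$, define the unit vectors
$$v(z)=\big(z,\sqrt{1-|z|^2},0\big),\qquad u_t(a)=ae_t+\sqrt{1-a^2}\,e_d.$$
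Then $k(u_t(a),v(z))=h(az_t)$. Both cells store a point $v(z)$ with weight 1.

The function $h$ is continuous and strictly increasing, and $h(z)-h(0)\ge\pi_1z$. For the real cell, choose $z_t\in[0,d^{-1/2}]$ with $h(z_t)-h(0)=\pi_1\theta_t/\sqrt d$. The $t$-th reader has weight $\sqrt d/\pi_1$ at $u_t(1)$ and the opposite weight at $u_t(0)$.

For the bit cell, put $z^{(j)}=j/(q\sqrt d)$ for $0\le j<q$. We claim that there are $a_0',\dots,a_{q-1}'\in[0,1]$ such that every $T\in\mathbb R^q$ admits $\omega\in\mathbb R^q$ with
$$\sum_i\omega_ih(a_i'z^{(j)})=T_j\quad(0\le j<q),\qquad\|\omega\|_1\le(2d)^{C_2q^3}\|T\|_\infty.\tag{5}$$
Given the claim, each coordinate $z_t$ stores $b$ bits by taking the value $z^{(j)}$ whose index has these binary digits. To read one digit, we apply (5) with $T_j$ equal to that digit of $j$, and use the points $u_t(a_i')$ with weights $\omega_i$.

To prove (5), let $\ell_i(t)=\sum_{n<q}\ell_{in}t^n$ be the Lagrange polynomials for the nodes $0,\dots,q-1$. Their product formula gives $\sum_n|\ell_{in}|\le q!$. Restricting the integral in (4) to a compact subinterval of $(0,\infty)$ with positive $\nu$-mass gives $1/\pi_n\le q^{Cq}$ for $n<q$. The polynomial
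$$\sum_{n<q}p_nz^n:=\sum_jT_j\,\ell_j(q\sqrt d\,z)$$
takes the value $T_j$ at $z^{(j)}$. For $0<\eta\le1/q$, define
$$a_i'=i\eta,\qquad\omega_i=\sum_{n<q}\ell_{in}\eta^{-n}p_n/\pi_n.$$
Then $\|\omega\|_1\le G\eta^{1-q}\|T\|_\infty$ with $G=(qd)^{Cq}$. For $n<q$, the identity $\sum_ii^n\ell_i(t)=t^n$ yields $\sum_i\omega_i(a_i')^n=p_n/\pi_n$. Only the terms with $n\ge q$ in the series of $h$ contribute an error, so
$$\Big|\sum_i\omega_ih(a_i'z^{(j)})-T_j\Big|\le\|\omega\|_1(q\eta)^q\le Gq^q\eta\,\|T\|_\infty.$$
Take $\eta=1/(2Gq^q)$. The linear map from $T$ to the vector of achieved values is then within $1/2$ of the identity. Applying the construction to the preimage of $T$ gives equality in (5), with
$$\|\omega\|_1\le2G(2Gq^q)^{q-1}\|T\|_\infty\le(qd)^{Cq^2}\|T\|_\infty.$$
Since $qd\le(2d)^q$, the claim follows. ∎

### A.2 Local codes for Hölder functions

For real numbers $1\le n_0\le n_1$, an *$(n_0,n_1)$-code* assigns to a function $f$ at most $C_1n_0$ numbers $\alpha_i(f)\in[0,1]$ and at most $C_1n_1$ bits $\beta_i(f)$. No bits are used if $n_0=n_1$. The decoded function is
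$$\hat f(\xi)=\sum_i\alpha_i(f)\phi_i(\xi)+\sum_i\beta_i(f)\chi_i(\xi),$$
where $\phi_i,\chi_i$ do not depend on $f$. At each $\xi$, at most $C_1$ of the $\phi_i$ and at most $C_1\ln^2(en_1/n_0)$ of the $\chi_i$ may be nonzero. Here $C_1\ge1$ is a constant large enough for the next two lemmas.

In both proofs, $j_0=\lfloor r^{-1}\log_2n_0\rfloor$ and $J=\lfloor r^{-1}\log_2n_1\rfloor$. At level $j$, we partition $[0,1]^r$ into $2^{jr}$ dyadic cubes $Q$ with lower corners $\xi_Q$. The codes are Borel functions of finitely many values of $f$ and its derivatives, so the code of $F(\cdot,y)$ is measurable in $y$.

**Lemma A.2.** The functions with $\|f\|_{C^s}\le L$ have an $(n_0,n_1)$-code with
$$\|\hat f-f\|_\infty\le Cn_1^{-s/r},\qquad|\phi_i|\le C,\qquad|\chi_i|\le n_0^{-s/r}.$$

*Proof.* On each cube $Q$ of level $j$, let $T_jf$ be the Taylor polynomial of degree $s_0$ at $\xi_Q$. Then $\|f-T_jf\|_\infty\le C2^{-js}$. We expand piecewise polynomials of level $j$ in the basis $\mathbf 1_Q(\xi)\big(2^j(\xi-\xi_Q)\big)^{\mathbf n}$, $|\mathbf n|\le s_0$, whose members take values in $[0,1]$.

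Start with $\hat f_{j_0}=T_{j_0}f$. Its coefficients lie in $[-L,L]$. Their positive and negative parts, divided by $L$, are the numbers $\alpha_i$.

For $j_0<j\le J$, round the coefficients of $T_jf-\hat f_{j-1}$ to the nearest multiples of $2^{-js}$, and add the result to $\hat f_{j-1}$ to obtain $\hat f_j$. Regardless of the earlier steps, $\|\hat f_j-T_jf\|_\infty\le C2^{-js}$. It follows that $\|T_jf-\hat f_{j-1}\|_\infty\le C2^{-js}$. By equivalence of norms on polynomials of degree at most $s_0$, each rounded coefficient is $2^{-js}$ times an integer in $[-C,C]$. Write this integer as a difference of two sums of $\lceil C\rceil$ bits.

Set $\hat f=\hat f_J$. The code has at most $C\sum_{j\le J}2^{jr}\le Cn_1$ bits, of which at most $C(J-j_0)$ are used at any $\xi$. Each $\chi_i$ is bounded by $2^{-(j_0+1)s}\le n_0^{-s/r}$. ∎

**Lemma A.3.** Let $s\le1$ and $\epsilon=2^{-Js}$, so that $\epsilon\le2n_1^{-s/r}$. The functions $f\ge0$ with $\|f\|_{C^s}\le L$ have an $(n_0,n_1)$-code with
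$$|\hat f-\ln(f+\epsilon)|\le C\sqrt{\frac{\epsilon}{f+\epsilon}}\ \text{ pointwise},\qquad|\phi_i|\le C\ln(en_1),\qquad|\chi_i|\le C(n_1/n_0)^{s/r}.$$

*Proof.* Let $f_j$ equal $\ln(f(\xi_Q)+\epsilon)$ on each cube $Q$ of level $j$. Start with $\hat f_{j_0}=f_{j_0}$. Its values are bounded by $C\ln(en_1)$, and we store their rescaled positive and negative parts.

Put $h_j=\epsilon2^{js}\le1$. For $j_0<j\le J$, round $f_j-\hat f_{j-1}$ *toward zero* to a multiple of $h_j$, and add the result to $\hat f_{j-1}$ to obtain $\hat f_j$. The errors $E_j=f_j-\hat f_j$ satisfy
$$E_{j_0}=0,\qquad|E_j|\le\min\{h_j,\ |E_{j-1}|+|f_j-f_{j-1}|\}.\tag{6}$$

We have $|f_j-f_{j-1}|\le L2^{-(j-1)s}/\epsilon\le C/h_j$. The increment at level $j$ is therefore $h_j$ times an integer of magnitude at most $C/h_j^2=C4^{(J-j)s}$. Store the positive and negative parts of this integer in binary, using $C(1+J-j)$ bits. The total number of bits is at most $C\sum_j2^{jr}(1+J-j)\le Cn_1$. At most $C(J-j_0)^2$ bits are used at any $\xi$, and $|\chi_i|\le C/h_{j_0}\le C(n_1/n_0)^{s/r}$.

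Set $\hat f=\hat f_J$, fix $\xi$, and let $P=f(\xi)+\epsilon$. We always have $|\hat f(\xi)-\ln P|\le1+L$, which suffices if $P\le4L^2\epsilon$.

Otherwise, let $j$ be the least integer in $[j_0,J]$ with $2^{-js}\le\sqrt{\epsilon P}$. It exists because $P\ge\epsilon$. Either $j=j_0$, or minimality gives $h_j\le2\sqrt{\epsilon/P}$. In both cases, $|E_j(\xi)|\le2\sqrt{\epsilon/P}$. For $i\ge j$, we have $L2^{-is}\le P/2$, and hence $|f_i(\xi)-\ln P|\le2L2^{-is}/P$. Iterating (6) gives
$$|\hat f(\xi)-\ln P|\le|E_j(\xi)|+C\sum_{i\ge j}2^{-is}/P\le C\sqrt{\epsilon/P}.\qquad∎$$

### A.3 Proof of Theorem 4.1

Write $\hat f_y$ for the function decoded from the code of $F(\cdot,y)$.

**Part 1.** Apply Lemma A.2 with $n_0=n_1=M/C_1$, and pad the code with zeros to obtain $\alpha(y)\in[0,1]^M$. Choose distinct points $z_1,\dots,z_M$, and let $\mathbf K$ be their invertible Gram matrix. The text encoder outputs these points with weights $\mathbf K^{-1}\alpha(y)$. The image encoder outputs the at most $C_1$ pairs $(\phi_i(\xi(x)),z_i)$ with nonzero weight. Here and below, unused slots receive weight zero. The similarity equals $\hat f_y(\xi(x))$, as required.

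**Assembly of cells.** Let $k$ be as in part 2, which includes every admissible kernel. Suppose that we have a real cell with parameters $(b_0,2,V_0)$ and a bit cell with parameters $(b_1,\sqrt m,V_1)$, where $b_0\le b_1\le b_0\log_2m$. The bit cell is not needed if $b_1=b_0$. Take an $(n_0,n_1)$-code with
$$n_i=\lfloor M/2\rfloor\,b_i/C_1\qquad(i=0,1).$$
For $M\ge C$, we have $n_0\ge1$.

The text encoder stores the real numbers in $\lfloor M/2\rfloor$ real cells and the bits in $\lfloor M/2\rfloor$ bit cells. Translate the $j$-th cell, together with its readers, by $j\tau e_1$. The image encoder outputs the readers of the entries needed at $\xi(x)$, with weights multiplied by $\phi_i(\xi(x))$ or $\chi_i(\xi(x))$. For $m\ge C$, its number of points is at most
$$2C_1+C_1\sqrt m\,\ln^2(e\log_2m)\le m.$$

The interactions of the readers with their own cells sum to $\hat f_y(\xi(x))$. Before translation, all points lie in a fixed bounded set. The remaining interactions, at most $mM$ in number, therefore tend to zero uniformly in $(x,y)$ as $\tau\to\infty$. Thus, for any $\eta>0$, we obtain $g$ with
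$$\sup_{x,y}|g(x,y)-\hat f_y(\xi(x))|\le\eta,\qquad\text{weights bounded by }\max\{1,\ V_0\sup|\phi_i|,\ V_1\sup|\chi_i|\}.\tag{7}$$

**Part 2.** Use Lemma A.1(a) with $b_0=1$ and $b_1=\lfloor\frac12\log_2m\rfloor$. Lemma A.2 and (7), with $\eta=n_1^{-s/r}$, give the claim.

**Part 3.** Use the real cell with $b_0=\max\{1,d-2\}\ge d/3$ and $V_0\le C\sqrt d$. Put
$$c_*=\min\{s/r,1/8\},\qquad q_*=\min\Big\{\sqrt m,\ \Big(\frac{c_*\Lambda}{C_2\ln(2d)}\Big)^{1/3}\Big\}.$$
One candidate for the bit cell is that of part 2. If $d\ge3$ and $q_*\ge2$, a second is that of Lemma A.1(b) with $b=\lfloor\log_2q_*\rfloor$. Use the candidate of larger capacity. If this capacity is below $b_0$, use no bit cell and set $b_1=b_0$. In all cases, $b_1\le b_0\log_2m$ and we may take $V_1=2e^{c_*\Lambda}$.

We have $b_1\ge c\ln m$ and $b_1\ge d/3$. We also have $b_1\ge cd\ln q_*$. This follows from the first bound if $d\le2$, from the second if $q_*<2$, and from the second candidate otherwise. Since
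$$\ln\min\{m,e\Lambda/\ln(2d)\}\le3\ln q_*+C,$$
we obtain
$$n_0\ge cMd,\qquad n_1\ge c\,\mathcal N_-.\tag{8}$$
Lemma A.2 and (7) give $\Delta(g)\le C\mathcal N_-^{-s/r}$, and (2) bounds $\mathcal E(g)$. The weights are at most
$$C\max\big\{\sqrt d,\ (Md)^{-s/r}(16MdW)^{c_*}\big\}\le C\max\{\sqrt d,\ W^{1/8}\}.$$
This is at most $W$ when $W/\sqrt d$ exceeds a sufficiently large constant. ∎

### A.4 Proof of Theorem 4.2

Use the cells of part 3 and the code of Lemma A.3. We have $n_1/n_0\le\log_2M$ and $n_1\le Md\log_2M$. For $W\ge Md$, the weights in (7) are at most
$$C\max\big\{\sqrt d\ln(2Md),\ (\log_2M)^{s/r}(16W^2)^{1/8}\big\}\le C\max\{Md,\ W^{3/4}\}.$$
This is at most $W$ when $W/(Md)$ is sufficiently large.

Take $\eta=\sqrt{\epsilon/(L+\epsilon)}$ in (7). Then $e^g=(\varrho+\epsilon)e^\delta$, where $|\delta|\le C\sqrt{\epsilon/(\varrho+\epsilon)}\le C$. Apply $\ln t\le t-1$ first to $Z$ and $Z'$, and then to $\varrho e^{-g}$. With expectations under $p(x)p(y)$, this gives
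$$\mathcal E(g)\le\mathbb E\big[\varrho\ln(\varrho e^{-g})-\varrho+e^g\big]\le\mathbb E\frac{(e^g-\varrho)^2}{e^g}\le C\,\mathbb E\Big[(\varrho+\epsilon)\delta^2+\frac{\epsilon^2}{\varrho+\epsilon}\Big]\le C\epsilon.$$
By (8), $\epsilon\le C\mathcal N_-^{-s/r}$. ∎

### A.5 Proof of Corollary 4.3

Let $P_x=P(\cdot\mid x)$, and let $Q_x$ be the softmax of $\bar h^{g^*}(x)$. As computed by Uesaka et al. (2025), the definitions give $\bar h^{g^*}(x)_l=\ln P(\mathcal Y_l\mid x)-D_l(x)$. Since every $D_l(x)$ is nonnegative,
$$Q_x(l)\ge e^{-D_l(x)}P(\mathcal Y_l\mid x)/P(\tilde{\mathcal Y}\mid x).$$
Hence $\mathbb E\,\mathrm{KL}(P_x\|Q_x)\le\epsilon_0$.

The vector $\delta=\bar h^g(x)-\bar h^{g^*}(x)$ has entries bounded by $\Delta=\Delta(g)$. The conditional excess risk of $\bar h^g$ is
$$\mathrm{KL}(P_x\|Q_x)+\ln\mathbb E_{Q_x}e^\delta-\mathbb E_{P_x}\delta.$$
By Hoeffding's lemma and Pinsker's inequality, the last two terms sum to at most $\Delta^2/2+\Delta\sqrt{2\,\mathrm{KL}(P_x\|Q_x)}$. Averaging over $x$ and using Jensen's inequality bounds the excess risk by $\epsilon_0+\Delta\sqrt{2\epsilon_0}+\Delta^2/2$. ∎

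## B Proofs of statements in Section 5

We first describe all relevant distances up to constant factors with few bits. Each description turns the similarity into a polynomial of low degree, up to a small error. We then count sign patterns.

Throughout, $H\ge3$ is an integer and $\operatorname{cl}(t)=\min\{2^H,\max\{t,2^{-H}\}\}$. This map is nondecreasing and 1-Lipschitz, and it satisfies $\operatorname{cl}(2t)\le2\operatorname{cl}(t)$.

### B.1 Reduction to polynomials

**Lemma B.1.** There is a family of at most $\big(n(2H+1)55^d\big)^n$ arrays $(E_{ij})_{i,j\le n}$ with the following property. For any $u_1,\dots,u_n\in\mathbb R^d$, some array has every $E_{ij}$ within a factor 2 of $\operatorname{cl}|u_i-u_j|$.

*Proof.* Take a minimum spanning tree of the points. Every edge on the tree path from $i$ to $j$ has length at most $|u_i-u_j|$. Delete the edges longer than $2^H$, and root each component. If $i$ and $j$ lie in different components, then $\operatorname{cl}|u_i-u_j|=2^H$, and we set $E_{ij}=2^H$.

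The *level* of a remaining edge is the least integer $\ell\ge-H$ such that its length is at most $2^\ell$. Let $S_\ell(i)$ be the sum of the edge vectors of level $\ell$ on the path from the root to $i$. Round it, by a fixed rule, to a nearest point $\hat S_\ell(i)$ of the lattice $\frac{2^\ell}{8\sqrt d}\mathbb Z^d$. The rounding error is at most $2^\ell/16$. Define $\hat u_i=\sum_\ell\hat S_\ell(i)$, and set $E_{ij}=\operatorname{cl}|\hat u_i-\hat u_j|$ within each component.

If level $\ell$ does not occur on the path from $i$ to $j$, then $S_\ell(i)=S_\ell(j)$, and the two rounding errors cancel. If it does occur, then $2^\ell\le2\operatorname{cl}|u_i-u_j|$. Summing $2^\ell/8$ over these levels gives
$$|(\hat u_i-\hat u_j)-(u_i-u_j)|\le\tfrac12\operatorname{cl}|u_i-u_j|.$$
This proves the factor 2.

The array is determined by listing, for each nonroot vertex, its parent, the level $\ell$ of that edge, and the increment of $\hat u$ along it. In units of the level-$\ell$ lattice, this increment is an integer vector of Euclidean norm at most $9\sqrt d$, and so of $\ell^1$ norm at most $9d$. There are at most $2^d\binom{10d}{d}\le55^d$ such vectors. Including the option of being a root, each vertex has at most $n(2H+1)55^d$ options. ∎

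A *configuration* consists of $N$ image sets of size $m$ and $N$ text sets of size $M$, with weights in $[-W,W]$. Let $g_{ab}$ be the similarity of the $a$-th image set and the $b$-th text set.

**Lemma B.2.** Let $k$ be admissible and $U=Nm(2H+1)$. There is a family of at most
$$(55^dU)^{Nm}\binom{U+M}{M}^N\tag{9}$$
arrays $(\Pi_{ab})_{a,b\le N}$ of polynomials in the weights and coordinates, of degree at most $2H+2$, with the following property. For every configuration, after reordering the points within each text set, some array satisfies
$$|\Pi_{ab}-g_{ab}|\le CM^2W^2e^{-cH}\qquad\text{for all }a,b.$$

*Proof.* Apply Lemma B.1 to the $Nm$ image points. Give each text point $v$ the *type* $(i,\ell)$, where $u_i$ is a nearest image point and $2^{\ell-1}<\operatorname{cl}|v-u_i|\le2^\ell$. There are $U$ types. Sort each text set by type, so that it has at most $\binom{U+M}{M}$ possible type sequences. The number of descriptions, each consisting of the array $E$ and all the types, is then bounded by (9).

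For any image point $u_j$, the triangle inequality and the choice of $u_i$ give
$$\tfrac12\max\{|v-u_i|,|u_i-u_j|\}\le|v-u_j|\le2\max\{|v-u_i|,|u_i-u_j|\}.$$
Hence $R=\max\{2^\ell,E_{ij}\}$ is within a factor 4 of $\operatorname{cl}|v-u_j|$. The number $R$ depends only on the description. We replace $k(u_j,v)$ according to its value.

- If $R\le2^{2-H}$, then $|v-u_j|\le2^{4-H}$. Use the constant 1.
- If $R\ge2^{H-2}$, then $|v-u_j|\ge2^{H-4}$. Use the constant 0.
- Otherwise, $|v-u_j|\in[R/4,4R]$. Put $t_0=16R^2$ and $z=1-|v-u_j|^2/t_0\in[0,255/256]$. Use the series (4) truncated at degree $H$.

The error is at most $Ce^{-cH}$ in the first two cases by Definition 3.3, and at most $(255/256)^H$ in the third. Multiplying by the weights and summing the $mM$ terms defines $\Pi_{ab}$. ∎

### B.2 A sign matrix that no configuration represents

We use the following classical result.

**Proposition B.3 (Warren, 1968).** Consider $S$ real polynomials of degree at most $T\ge1$ in $V\le S$ variables. At the points where none of them vanishes, they take at most $(4eTS/V)^V$ distinct sign vectors.

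**Lemma B.4.** Fix $c_0\in(0,1/2]$. There is $K\ge5$, depending only on $c_0,r,s,\kappa$, such that every $N\ge K\mathcal N$ admits $\sigma\in\{\pm1\}^{N\times N}$ with the following property. For every configuration and all $t_1,\dots,t_N\in\mathbb R$, more than $N^2/4$ pairs $(a,b)$ satisfy
$$\sigma_{ab}(g_{ab}-t_a)\le c_0N^{-s/r}/4.\tag{10}$$
The same holds for the Cauchy kernel with unrestricted weights and $\mathcal N$ replaced by $Md\ln(2M)$. It also holds for inner products in $\mathbb R^D$ with $\mathcal N$ replaced by $D$.

*Proof.* Constants in this proof may depend on $c_0$. Write $N=\theta\mathcal N$ with $\theta\ge5$, and put $\beta=\mathcal N/(Md)\ge1$, so that $N=\theta\beta Md$. Choose $H=\lceil C\ln(2MWN)\rceil$ so that the error in Lemma B.2 is below $c_0N^{-s/r}/4$. Since $\ln\mathcal N\le C\Lambda$, we have $H\le C\theta\Lambda$.

Regard $\Pi_{ab}-t_a$ as polynomials in the configuration and the thresholds. They have $N((m+M)(d+1)+1)$ variables. Adding dummy variables, we may take $V=5NMd\le N^2$. Let $\Sigma$ be the set of their sign matrices with no zero entry, over all arrays of Lemma B.2. By (9) and Proposition B.3,
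$$\frac{\ln|\Sigma|}{N}\le m\ln(55^dU)+M\ln\big(e(1+U/M)\big)+5Md\ln(CH\theta\beta).$$
We have $U/M=\theta\beta dm(2H+1)$ and $m\ln M\le M\ln m+M$. Therefore
$$\frac{\ln|\Sigma|}{N}\le CM\ln m+CMd\,(1+\ln\theta+\ln\beta+\ln\Lambda)\le C\mathcal N\ln(e\theta),\tag{11}$$
where we used $Md\ln\beta\le\mathcal N$. For $\theta\ge K$ with $K$ large, this gives $|\Sigma|\le e^{N^2/10}$.

By Hoeffding's inequality, a Hamming ball of radius $N^2/4$ contains at most a fraction $e^{-N^2/8}$ of all sign matrices. Hence some $\sigma$ is at distance more than $N^2/4$ from every member of $\Sigma$.

Suppose that (10) fails on at least $3N^2/4$ pairs for some configuration and thresholds. For the corresponding array, $\sigma_{ab}(\Pi_{ab}-t_a)>0$ on those pairs. A small perturbation of the thresholds preserves these inequalities and makes all entries nonzero. This produces a member of $\Sigma$ within distance $N^2/4$ of $\sigma$, a contradiction.

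For the Cauchy kernel, multiply $g_{ab}-t_a$ by its $mM$ positive denominators. This gives a single array of polynomials of degree at most $2mM+1$ with the same signs. With $N=\theta Md\ln(2M)$, Proposition B.3 yields
$$N^{-1}\ln|\Sigma|\le5Md\ln\big(CM^2\theta\ln(2M)\big)\le CMd\ln(2M)\ln(e\theta).$$
For inner products, $g_{ab}-t_a$ has degree 2 in at most $3ND$ variables. With $N=\theta D$, we get $N^{-1}\ln|\Sigma|\le3D\ln(8e\theta/3)$. In both cases the final bound of (11) holds with the stated replacement, and the rest of the argument is unchanged. ∎

### B.3 Proof of Theorem 5.1

**The distributions.** Fix a smooth function $\psi$, compactly supported in $(0,1)^r$, with $|\psi|\le1$ and $\int\psi=0$, that equals 1 on a cube $B$ of volume $v_0>0$. Divide $B$ into $N=n^r$ congruent cubes. Let $\psi_a$ and $B_a$ be the copies of $\psi$ and $B$ under the dilation and translation that maps $[0,1]^r$ onto the $a$-th cube. The $\psi_a$ have disjoint supports, $\psi_a=1$ on $B_a$, and $B_a$ has volume $v_0^2/N$.

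For $\sigma\in\{\pm1\}^{N\times N}$, define
$$p(x,y)=1-(1-\vartheta)\psi(x)\psi(y)+\vartheta\gamma\sum_{a,b}\sigma_{ab}\psi_a(x)\psi_b(y).$$
We take $(\vartheta,\gamma)=(1,c_0n^{-s})$ in part 1. We take $(\vartheta,\gamma)=(n^{-s},1/2)$ and $c_0=1/2$ in part 2. In both cases, $p\ge\vartheta/2$ and the marginals are uniform, so $\varrho=p$. On $B_a\times B_b$, we have $p=\vartheta(1+\gamma\sigma_{ab})$.

In part 1, the derivatives of $\ln p$ of order $j\le s_0+1$ are bounded by $C'c_0n^{j-s}$, where $C'$ depends only on $r,s$. Over a distance $t$, a derivative of order $s_0$ therefore changes by at most
$$2rC'c_0\,n^{s_0-s}\min\{1,nt\}\le2rC'c_0\,t^{s-s_0}.$$
Thus $\|\ln p\|_{C^s}\le L$ for all $n$ and $\sigma$ if $c_0=c_0(r,s,L)\le1/2$ is small enough. In part 2, the same estimate for the last term of $p$ gives $\|p\|_{C^s}\le L_0(r,s)$.

Now take $n=\lceil(K\mathcal N)^{1/r}\rceil$, and take $\sigma$ from Lemma B.4.

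**The lower bound.** Let $g$ be any similarity in the class. Put
$$\hat p(x,y)=e^{g(x,y)}/Z(x),\qquad t(x)=\ln(\vartheta Z(x)).$$
Call $(x,y)\in B_a\times B_b$ *bad* if $\sigma_{ab}(g(x,y)-t(x))\le\gamma/4$.

Since $\gamma\ge c_0N^{-s/r}$, Lemma B.4 shows that every choice of points $x_a\in B_a$ and $y_b\in B_b$ has more than $N^2/4$ bad pairs $(x_a,y_b)$. Averaging over independent uniform choices shows that the bad set has Lebesgue measure at least $v_0^4/4$.

For $\gamma\le1/2$, we have $\ln(1+\gamma)\ge3\gamma/4$ and $\ln(1-\gamma)\le-\gamma$. A bad point therefore has $|\ln(\hat p/p)|\ge\gamma/2$, and so
$$\big(\sqrt p-\sqrt{\hat p}\big)^2\ge\frac\vartheta2\big(1-e^{-\gamma/4}\big)^2\ge\frac{\vartheta\gamma^2}{64}.$$
For each $x$, both $p(x,\cdot)$ and $\hat p(x,\cdot)$ are probability densities, and their KL divergence is at least $\int(\sqrt p-\sqrt{\hat p})^2\,dy$. The first term of (1) then gives
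$$\mathcal E(g)\ge\frac12\iint\big(\sqrt p-\sqrt{\hat p}\big)^2\,dx\,dy\ge\frac{v_0^4}{512}\,\vartheta\gamma^2.$$

Since $n\le2(K\mathcal N)^{1/r}$, the right side is at least $c\,\mathcal N^{-2s/r}$ in part 1 and at least $c\,\mathcal N^{-s/r}$ in part 2. The bound on $\Delta(g)$ follows from (2). Parts 3 and 4 follow in the same way from the last two assertions of Lemma B.4. ∎
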